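# On the minimax rate of sparse multi-label classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multi-label classification with $L$ labels, at most $K$ of which are active, under the sparse weighted loss of Chzhen, Denis, Hebiri and Salmon. For bounded $C$-Lipschitz losses and linear predictors of nuclear norm at most $\lambda$, these authors bound the excess risk after $N$ observations by a multiple of $\sqrt{KLB^2/N}$, where $B=C\lambda/\sqrt L$. We show that for $B\ge1$ the factor $B^2$ can be replaced, up to logarithms, by $\min\{D,\,B+B^2K/L\}$, where $D$ is the feature dimension. A matching lower bound shows that this is the minimax rate. The labels may be arbitrarily dependent and unbalanced, and the features need only a second moment. The rate is attained by risk minimization with label-wise offsets. The plain empirical risk minimizer enjoys the same dimension-free gain when labels are balanced, but in general no linear estimator does.

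## 1 Introduction

In large multi-label problems, each observation carries only a few of the $L$ available labels. Chzhen et al. [2017] exploit this by giving weight $p_0=2K/L$ to errors on inactive labels, where $K$ is the output sparsity. Their explicit rate (Theorem 3 there) concerns the empirical risk minimizer (ERM) over a nuclear-norm ball of radius $\lambda$. With probability at least $1-\delta$,

$$\mathcal R(\hat W)-\mathcal R(W^*)\lesssim C\lambda\sqrt{\frac KN}+K\sqrt{\frac{\log(1/\delta)}N}.\tag{1}$$

The number of labels still enters (1) through $\lambda$, since the radius must grow like $\sqrt L$ for the predictors of individual labels not to vanish [Maurer and Pontil, 2016]. Writing $C\lambda=B\sqrt L$, the bound asks for about $B^2L/K$ observations.

The dependence on the number of outputs has been studied extensively [Yu et al., 2014, Lei et al., 2019, Reeve and Kabán, 2020, Wu et al., 2021, Zhang and Zhang, 2025]. Busa-Fekete et al. [2022] study sparsity together with low-noise conditions. For norm balls of linear predictors, the distribution-free and dimension-free sample sizes in this line of work are quadratic in the radius. The trace-norm bounds of Maurer and Pontil [2016] separate a shared cost from a label-specific one, but their gain requires a feature covariance of small operator norm.

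The closest results come from matrix completion. For bounded Lipschitz losses, Shamir and Shalev-Shwartz [2014] obtain sample sizes linear in the nuclear norm, and Ledent et al. [2021] extend this to side information. These results concern independently sampled entries and depend polynomially on both dimensions of the matrix. They can be used here by keeping one label per observation, which loses a power of $K$ and introduces a power of the feature dimension.

We determine the minimax rate up to logarithmic factors. For $B\ge1$, about $BL/K+B^2$ observations suffice in any dimension, and this many are necessary in high dimension. The saving over (1) is a factor of order $\min\{B,L/K\}$.

The proof rests on two observations. First, a matrix of small nuclear norm can be described by one message shared by all labels and one short message per label, and only the shared message has to be paid for $K$ times. Second, once each label has an optimized offset, the weighted loss makes frequent labels no harder to learn than rare ones.

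Section 2 sets up the problem. Section 3 gives a generalization bound for general classes. It also shows that the general Rademacher bound of Chzhen et al. [2017, Theorem 1] fails for dependent labels, so that it cannot be our starting point. Section 4 contains the main result, Theorem 2, and the lower bounds. Proofs are in the appendix.

## 2 Framework and Notation

We write $[L]=\{1,\dots,L\}$, and $\wedge,\vee$ for minimum and maximum. The Euclidean, nuclear, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$. The Kullback–Leibler divergence is $\operatorname{kl}$. The symbol $\lesssim$ hides universal constants only.

We observe $N$ i.i.d. copies of $(X,Y)\in\mathcal X\times\{0,1\}^L$, where $\mathcal X=\mathbb R^D$. Population and empirical averages are denoted by $P$ and $P_N$.

**Assumption 1** (Label sparsity). Almost surely $\sum_lY^l\le K$, where $K$ is an integer with $1\le K\le L/4$.

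**Assumption 2** (Losses and features). The losses $\mathcal L_0,\mathcal L_1:\mathbb R\to[0,1]$ are $C$-Lipschitz, and $\mathbb E\|X\|^2\le1$.

Chzhen et al. [2017] state the feature condition with a first moment, but their proof uses the second. With $p_0=2K/L$ and $p_1=1-p_0$, the risk of $f:\mathcal X\to\mathbb R^L$ is

$$\mathcal R(f)=\sum_{l=1}^LP\big[p_1Y^l\mathcal L_1(f^l)+p_0(1-Y^l)\mathcal L_0(f^l)\big].$$

Its empirical version is $\hat{\mathcal R}_N$. The total loss of one observation lies in $[0,3K]$.

We identify a matrix $W=[W^1,\dots,W^L]$ with the map $x\mapsto W^\top x$. Let $\mathcal W=\{W\in\mathbb R^{D\times L}:\|W\|_*\le\lambda\}$, and let $W^*$ and $\hat W$ minimize $\mathcal R$ and $\hat{\mathcal R}_N$ over $\mathcal W$. Our rates involve

$$B=\frac{C\lambda}{\sqrt L},\qquad\Lambda=\log\big(eNL(1+B)\big),\qquad d=\begin{cases}B^2,&B<1,\\ D\wedge(B+B^2K/L),&B\ge1.\end{cases}$$

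### 2.1 Motivation and examples

For $h\in(0,1]$, the ramp losses of height $h$ are

$$\mathcal L_0(a)=(Ca)_+\wedge h,\qquad\mathcal L_1=1-\mathcal L_0.\tag{2}$$

When $h=1$, $\mathcal R(f)$ is the weighted Hamming risk of the classifier that declares label $l$ active with probability $\mathcal L_0(f^l(x))$.

This example shows why $B\ge1$ is the regime of interest. Suppose that $\|X\|\le1$, and replace each $\langle W^l,x\rangle$ by the constant $\|W^l\|$. The risk increases by at most $p_0C\sum_l\|W^l\|\le2KB$. Thus for $B\ll1$ no element of $\mathcal W$ does much better than a predictor that ignores the features. On the other hand, $B=a\sqrt s$ accommodates all matrices of rank $s$ whose columns have norm at most $a/C$.

| Result | Value of $d'$ |
|---|---|
| Chzhen et al. [2017] | $B^2$ |
| Ledent et al. [2021], one label per observation | $KB\sqrt{1\vee D/L}$ |
| Theorem 3 (ERM, label frequencies at most $\alpha$) | $B+\alpha B^2$ |
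| Theorem 2 (all distributions) | $D\wedge(B+B^2K/L)$ |
| Theorem 4 (lower bound) | $D\wedge(B+B^2K/L)$ |

Table 1: Leading terms written as $\sqrt{KLd'/N}$, up to logarithms, for $B\ge1$ and $\|X\|\le1$.

## 3 Generalization Bounds

### 3.1 Rademacher complexities

With independent uniform signs $\sigma_i^l$, put

$$\mathfrak R_j(\mathcal F)=\frac1N\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i,l}\sigma_i^lf^l(X_i)\mathbb 1_{\{Y_i^l=j\}}\Big|.$$

Theorem 1 of Chzhen et al. [2017] asserts that, with probability at least $1-\delta$, the ERM over $\mathcal F$ has excess risk at most

$$4Cp_0\mathfrak R_0(\mathcal F)+4Cp_1\mathfrak R_1(\mathcal F)+8K\sqrt{\log(1/\delta)/N}.\tag{3}$$

However, symmetrization supplies one sign per observation, whereas (3) uses one per observation and label.

**Proposition 1.** *The bound (3) does not hold in general, even with larger universal constants.*

*Proof.* See Appendix A.4. □

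### 3.2 Refined bound: two-level codes

We measure complexity by the length of a randomized description with a shared part $\omega$ and label-specific parts $z_l$. Let $\mathcal T$ be a set of triples $(t,\gamma,\xi)$ of measurable maps

$$t:\mathcal X\to[-1,1]^L,\qquad\gamma:\mathcal X\to[1,\infty)^L,\qquad\xi:\mathcal X\to[0,\infty).$$

Here $t$ is a score, while $\gamma$ and $\xi$ describe the errors allowed in its description.

**Definition 1** (Two-level codes). Let $\theta\in(0,1/2]$. The set $\mathcal T$ has *codes of size $(H_0,H_1)$ down to scale $\theta$* if the following holds for every $\varepsilon\in[\theta,1/2]$. There are a probability space $(\Omega,\mu_0)$, a countable probability space $(Z,\mu_1)$, and measurable maps $T:\Omega\times Z\times\mathcal X\to\mathbb R$ and $G:Z\times\mathcal X\to[1,\infty)$, such that each triple admits a random vector $(\omega,z_1,\dots,z_L)$ with

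- (a) $G(z_l,\cdot)=\gamma^l$ for all $l$;
- (b) $\mathbb E\big(|T(\omega,z_l,x)-t^l(x)|-\varepsilon\gamma^l(x)\big)_+^2\le\varepsilon^2\xi(x)^2$ for all $l$ and $x$;
- (c) $\operatorname{kl}(\mathrm{law}(\omega)\,\|\,\mu_0)\le H_0/\varepsilon^2$ and $\sum_l\mathbb E\log(1/\mu_1(z_l))\le H_1/\varepsilon^2$.

The spaces and maps may depend on the data distribution, but not on the sample.

In the next two statements the sample consists of $N$ i.i.d. copies of $(X,A)$, where $A\in\{0,1\}^L$ and $\sum_lA^l\le M$ almost surely, for an integer $M\ge1$.

**Lemma 1.** *Let $g:\Omega\times Z\times\mathcal X\to(-\infty,1/2]$ be bounded and measurable. With probability at least $1-\delta$, simultaneously for all laws $Q$ of $(\omega,z_1,\dots,z_L)$, the functions $g_l=g(\omega,z_l,\cdot)$ satisfy*

$$N\sum_l\mathbb E_Q\Big\{P[A^lg_l]+P_N[A^l\log(1-g_l)]\Big\}\le M\operatorname{kl}(Q_\omega\|\mu_0)+\sum_l\mathbb E_Q\log\frac1{\mu_1(z_l)}+M\log\frac{e\sqrt N}\delta.$$

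*Proof.* See Appendix A.1. □

Two-level PAC-Bayesian bounds are known for independent tasks [Pentina and Lampert, 2014]. We replace independence by the inequality of Finner [1992], in the spirit of the read-$k$ tail bounds of Gavinsky et al. [2015]. We now chain Lemma 1 across scales, following the idea of Audibert and Bousquet [2007], and use empirical second moments as in Mhammedi et al. [2019].

**Theorem 1.** *Let $\mathcal T$ have codes of size $(H_0,H_1)$ down to scale $\theta$, and put $J=\lfloor\log_2(1/\theta)\rfloor$. Let $\ell:\mathbb R\to[0,2]$ be monotone, $1$-Lipschitz and constant on $[1,\infty)$. For each triple define*

$$\Gamma=\sup_{a>0}\frac1a\sum_lP_N\big[A^l\gamma^l\,|\ell(t^l+a\gamma^l)-\ell(t^l)|\big],\qquad\Psi=(P+P_N)[\theta\xi^2\wedge1].$$

*With probability at least $1-\delta$, for all triples in $\mathcal T$,*

$$\begin{aligned}&\sum_lP\Big[A^l\min\big\{\ell(t^l),\ell\big(t^l+8\theta(\gamma^l)^2\big)\big\}\Big]-\sum_lP_N[A^l\ell(t^l)]\\&\qquad\lesssim J\Big\{\theta(M+\Gamma)+M\Psi+\frac{MH_0+H_1+M\log(eNJ/\delta)}{\theta N}\Big\}.\end{aligned}$$

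*Proof.* See Appendix A.1. □

The quantity $\Gamma$ is empirical and involves upward shifts only. This is what allows us to control it by optimizing offsets.

## 4 Linear prediction approach

Because of Proposition 1, the bound (1) needs a different proof. Its order is nevertheless correct.

**Proposition 2.** *Under Assumptions 1 and 2, $\mathbb E\mathcal R(\hat W)-\mathcal R(W^*)\le\sqrt{8KLB^2/N}$, and (1) holds.*

*Proof.* See Appendix A.3. □

### 4.1 Codes for the nuclear-norm ball

Let $r(x)$ be the smallest element of $\{1,2,4,\dots\}$ that is at least $\|x\|$. Then $r(x)^2\le1+4\|x\|^2$, so $Pr^2\le5$. For $W\in\mathcal W$, put

$$n_l(W)=1+\Big\lfloor\frac L\lambda\big[(W^\top W)^{1/2}\big]_{ll}\Big\rfloor,\qquad\text{so that}\quad\sum_ln_l(W)\le2L.$$

Given a $2C$-Lipschitz link $\tau:\mathbb R\to[-1,1]$ and offsets $b_{l,\rho}\in[0,2]$, for $l\in[L]$ and $\rho\in\{1,2,4,\dots\}$, define

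$$t^l_{W,b}(x)=\big(\tau(\langle W^l,x\rangle)+b_{l,r(x)}\big)\wedge1.$$

If $\|X\|\le1$, there is just one offset per label.

**Lemma 2.** *Let $\mathbb E\|X\|^2\le1$, $B\ge1$, $\nu\in(0,1]$ and $N^{-1/2}\le\theta\le1/2$. Put $S=\{x:\theta r(x)^2\le1\}$ and $\gamma_W^l=(1\vee\nu\sqrt{n_l(W)})\,r$. For each of the following sizes there are functions $\xi_W$ such that the triples $(\mathbb 1_St_{W,b},\gamma_W,\xi_W)$ have codes of that size down to scale $\theta$:*

*(i) $H_0=0$ and $H_1\lesssim LD\Lambda$;*

*(ii) $H_0\lesssim B^2\Lambda^2/\nu^2$ and $H_1\lesssim LB\Lambda$.*

*Moreover, provided that $N\theta^2\ge B^2$ in case (ii), with probability at least $1-\delta$,*

$$\sup_W\Psi+\theta P_N[r^2\mathbb 1_S]\lesssim\theta+\sqrt{\log(1/\delta)/N}.\tag{4}$$

*Proof.* See Appendix A.2. □

The construction treats the leading directions of the features separately, an idea from Shamir and Shalev-Shwartz [2014] and Ledent et al. [2021]. On the other directions it uses the one-bit Gaussian estimator of an inner product [Plan and Vershynin, 2013, Zandieh et al., 2024]. We add noise of increasing variance to the shared factor, so that a single shared message serves labels with different $n_l$.

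### 4.2 Main result

We first reduce arbitrary losses to monotone ones. Take $\tau=\mathcal L_0-\mathcal L_1$. Writing $\bar t$ for the projection of $t$ on $[-1,1]$, let

$$\ell_1(t)=\inf_{a\in\mathbb R}\max\{\mathcal L_1(a),\mathcal L_0(a)-\bar t\},\qquad\ell_0(t)=\ell_1(t)+\bar t=\inf_{a\in\mathbb R}\max\{\mathcal L_1(a)+\bar t,\mathcal L_0(a)\}.$$

Both functions are $1$-Lipschitz, take values in $[0,2]$ and are constant on $[1,\infty)$. The first is non-increasing and the second is non-decreasing. Let $\psi(t)$ be the first rational $a$, in a fixed enumeration, that attains these infima within $1/N$. Then $\psi$ is measurable, and for $j\in\{0,1\}$,

$$\ell_j(\tau(a))\le\mathcal L_j(a),\qquad\mathcal L_j(\psi(t))\le\ell_j(t)+1/N.\tag{5}$$

Our estimator minimizes the empirical risk with offsets, and then shifts each score upwards:

$$(\bar W,\bar b)\in\operatorname*{arg\,min}_{W\in\mathcal W,\ b}\ \sum_lP_N\big[p_1Y^l\ell_1(t^l_{W,b})+p_0(1-Y^l)\ell_0(t^l_{W,b})\big],\tag{6}$$

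$$\hat f^l(x)=\psi\big(t^l_{\bar W,\bar b}(x)+8\theta\,n_l(\bar W)\,r(x)^2\big).\tag{7}$$

Only finitely many offsets occur in (6), so the minimum exists by compactness. The remaining offsets are set to zero.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $B\ge1$ and $\delta\in(0,1)$, and take*

$$\theta=\Lambda\sqrt{\frac{Ld}{KN}}+\sqrt{\frac{\log(1/\delta)}N}.$$

*With probability at least $1-\delta$,*

$$\mathcal R(\hat f)-\mathcal R(W^*)\lesssim\Lambda^2\sqrt{\frac{KLd}N}+\Lambda K\sqrt{\frac{\log(1/\delta)}N}.$$

*Proof.* See Appendix A.3. □

In the original parameters, and for every $D$,

$$\sqrt{\frac{KLd}N}\le\sqrt{\frac{C\lambda K\sqrt L}N}+\frac{C\lambda K}{\sqrt{NL}}.$$

These two terms are smaller than the leading term of (1) by factors $\sqrt B$ and $\sqrt{L/K}$, respectively.

When no label is too frequent, the ERM itself improves on (1).

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $B\ge1$, and fix $\alpha\in[K/L,1]$. With probability at least $1-\delta$, if $\max_lP_N[Y^l(1\vee\|X\|^2)]\le\alpha$, then*

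$$\mathcal R(\hat W)-\mathcal R(W^*)\lesssim\Lambda^2\sqrt{\frac{KL(B+\alpha B^2)}N}+\Lambda K\sqrt{\frac{\log(1/\delta)}N}.$$

*Proof.* See Appendix A.3. □

The condition can be checked on the sample. For $\|X\|\le1$ it says that every label has empirical frequency at most $\alpha$.

### 4.3 Lower bounds

**Theorem 4.** *Take the ramp losses (2) with $h=B\wedge1$. The suprema below range over distributions that satisfy Assumption 1 and $\|X\|=1$.*

*(i) If $B\ge1$ or $N\ge L/K$, every estimator $\tilde f$ satisfies*

$$\sup\big\{\mathbb E\mathcal R(\tilde f)-\mathcal R(W^*)\big\}\ge\frac1{256}\Big(K\wedge\sqrt{KLd/N}\Big).$$

*(ii) If $B\ge1$ and $D\ge B^2L/K$, every estimator $\tilde W$ with values in $\mathbb R^{D\times L}$ satisfies*

$$\sup\big\{\mathbb E\mathcal R(\tilde W)-\mathcal R(W^*)\big\}\ge\frac1{64}\Big(K\wedge\sqrt{KLB^2/N}\Big).$$

*Proof.* See Appendix A.4. □

By (ii), a distribution-free improvement of (1) in high dimension has to leave the class of maps $x\mapsto W^\top x$, as (7) does.

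**Corollary 1.** *Let $N\ge L/K$. For all $C,\lambda>0$ and $D\ge1$, the minimax expected excess risk under Assumptions 1 and 2, for the worst pair of losses, lies between constant multiples of $K\wedge\sqrt{KLd/N}$ and $\Lambda^2(K\wedge\sqrt{KLd/N})$.*

*Proof.* The lower bound is Theorem 4(i). For the upper bound, risks never exceed $3K$. Use Proposition 2 when $B<1$, and Theorem 2 with $\delta=1/(2N)$ when $B\ge1$. □

## 5 Conclusion

Under the sparse weighted loss, a nuclear-norm ball with $B\ge1$ behaves like a model with $D\wedge(B+B^2K/L)$ parameters per label. This improves polynomially on the value $B^2$ given by (1), and it is optimal up to logarithms. We do not know whether the factor $\Lambda^2$ can be removed. The guarantee is statistical: like the ERM with bounded losses, (6) is in general a non-convex problem.

## References

J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *J. Mach. Learn. Res.*, 8, 2007.

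R. Busa-Fekete, H. Choi, K. Dembczyński, C. Gentile, H. Reeve, and B. Szörényi. Regret bounds for multilabel classification in sparse label regimes. In *NeurIPS*, 2022.

E. Chzhen, C. Denis, M. Hebiri, and J. Salmon. On the benefits of output sparsity for multi-label classification. arXiv:1703.04697, 2017.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20(4), 1992.

D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures Algorithms*, 47(1), 2015.

A. Ledent, R. Alves, Y. Lei, and M. Kloft. Fine-grained generalization analysis of inductive matrix completion. In *NeurIPS*, 2021.

Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Trans. Inf. Theory*, 65(5), 2019.

A. Maurer and M. Pontil. Bounds for vector-valued function estimation. arXiv:1606.01487, 2016.

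R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.*, 4, 2003.

Z. Mhammedi, P. Grünwald, and B. Guedj. PAC-Bayes un-expected Bernstein inequality. In *NeurIPS*, 2019.

A. Pentina and C. H. Lampert. A PAC-Bayesian bound for lifelong learning. In *ICML*, 2014.

Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inf. Theory*, 59(1), 2013.

H. Reeve and A. Kabán. Optimistic bounds for multi-output prediction. arXiv:2002.09769, 2020.

O. Shamir and S. Shalev-Shwartz. Matrix completion with the trace norm: learning, bounding, and transducing. *J. Mach. Learn. Res.*, 15, 2014.

L. Wu, A. Ledent, Y. Lei, and M. Kloft. Fine-grained generalization analysis of vector-valued learning. In *AAAI*, 2021.

H.-F. Yu, P. Jain, P. Kar, and I. S. Dhillon. Large-scale multi-label learning with missing labels. In *ICML*, 2014.

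A. Zandieh, M. Daliri, and I. Han. QJL: 1-bit quantized JL transform for KV cache quantization with zero overhead. arXiv:2406.03482, 2024.

Y.-F. Zhang and M.-L. Zhang. Tight and fast bounds for multi-label learning. In *ICML*, 2025.

## A Appendix

### A.1 Generalization bound

We use the following form of the inequality of Finner [1992]. Let $V_1,\dots,V_L$ be non-negative functions of finitely many independent random elements. If each element is an argument of at most $M$ of the functions, then

$$\mathbb E\prod_lV_l^{1/M}\le\prod_l(\mathbb EV_l)^{1/M}.$$

*Proof of Lemma 1.* Let the sample size first be an independent Poisson variable $N'$ of mean $N$. Define

$$V_l(\omega)=\sum_z\mu_1(z)\,e^{NP[A^lg(\omega,z,\cdot)]}\prod_{i\le N'}\big(1-A_i^lg(\omega,z,X_i)\big).$$

The product has expectation $e^{-NP[A^lg(\omega,z,\cdot)]}$, so $\mathbb EV_l(\omega)=1$.

Split the sample according to the value $a\in\{0,1\}^L$ of $A_i$. By Poisson splitting, the subsamples are independent. The subsample indexed by $a$ enters $V_l$ only if $a^l=1$, which happens for at most $M$ labels. Finner's inequality and Fubini's theorem therefore give $\mathbb E\Xi\le1$ for

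$$\Xi=\int\prod_lV_l^{1/M}\,d\mu_0.$$

Since $\mathbb P(N'=N)\ge1/(e\sqrt N)$, we have $\mathbb E[\Xi\mid N'=N]\le e\sqrt N$. For the original sample, Markov's inequality yields $\Xi\le e\sqrt N/\delta$ with probability at least $1-\delta$. On this event, the Donsker–Varadhan inequality gives, for every $Q$,

$$\frac1M\sum_l\mathbb E_Q\log V_l(\omega)\le\operatorname{kl}(Q_\omega\|\mu_0)+\log\frac{e\sqrt N}\delta.$$

It remains to bound $V_l(\omega)$ from below by its term $z=z_l$. □

*Proof of Theorem 1.* We use two elementary inequalities:

$$(u-a)_+\le\frac{u^2}{4a}\quad(a>0),\qquad-\log(1-y)\le y+(y^2\wedge|y|)\quad(y\le1/2).\tag{8}$$

We suppress $l$ and $x$ where possible. The symbol $\mathbb E$ refers to the randomness of the codes.

**Step 1: the chain.** Let $\varepsilon_j=2^{-j}$. Given a triple, draw its codes independently at the scales $\varepsilon_1,\dots,\varepsilon_J$. Call the decoded values $T_1,\dots,T_J$, and let $T_0=0$. Put

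$$F_j=\ell(T_j+2\varepsilon_j\gamma),\qquad e_j=(|T_j-t|-2\varepsilon_j\gamma)_+,\qquad o(a)=|\ell(t+a\gamma)-\ell(t)|.$$

Then $F_0=\ell(1)$, $e_0=0$ and $o(a)\le a\gamma$. The argument of $\ell$ in $F_j$ lies within distance $e_j$ of $[t,t+4\varepsilon_j\gamma]$. By property (b), and by (8) with $a=\varepsilon_j\gamma$,

$$\mathbb Ee_j^2\le\varepsilon_j^2\xi^2,\qquad\mathbb Ee_j\le\frac{\varepsilon_j\xi^2}{4\gamma}.\tag{9}$$

For $j\in[J]$, define

$$\Delta_j=(F_j-F_{j-1})\mathbb 1_{\{\theta\gamma\le\varepsilon_j\}},\qquad\kappa_j=\frac\theta{32\varepsilon_j^2},\qquad\bar\Delta_j=\Delta_j\wedge\frac1{2\kappa_j}.$$

**Step 2: one increment.** Let $E_j=e_j+e_{j-1}$. Monotonicity of $\ell$ gives $|\Delta_j|\le o(8\varepsilon_j)+E_j$, and also $|\Delta_j|\le2$. Whenever $\theta\gamma\le\varepsilon_j$, we have $o(8\varepsilon_j)\le8\varepsilon_j\gamma\le1/(4\kappa_j)$. It follows, using (8), that

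$$0\le\Delta_j-\bar\Delta_j\le\kappa_jE_j^2\wedge2,\qquad\kappa_j\bar\Delta_j^2\wedge|\bar\Delta_j|\le2\kappa_jo(8\varepsilon_j)^2+2(\kappa_jE_j^2\wedge1).\tag{10}$$

By (9), $\mathbb E\kappa_jE_j^2\le9\kappa_j\varepsilon_j^2\xi^2\le\theta\xi^2$. By the definition of $\Gamma$,

$$2\kappa_j\sum_lP_N[A^lo(8\varepsilon_j)^2]\le2\kappa_j(8\varepsilon_j)^2\Gamma=4\theta\Gamma.$$

By (a), $\kappa_j\bar\Delta_j$ is a fixed bounded function of $x$, of the shared messages, and of the messages of label $l$, at scales $\varepsilon_j$ and $\varepsilon_{j-1}$. For $j=1$, only the scale $\varepsilon_1$ is needed. Apply Lemma 1 to this function, with product priors and failure probability $\delta/(2J)$. The resulting event does not depend on the triple. On it, (c), (8), (10) and Jensen's inequality give

$$\sum_l\mathbb E(P-P_N)[A^l\Delta_j]\le4\theta\Gamma+2M\Psi+\frac{64(MH_0+H_1)+8M\log(2eJ\sqrt N/\delta)}{\theta N}.\tag{11}$$

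Here we used that $\xi$ does not depend on $l$ and that $\sum_lA^l\le M$.

For the start of the chain, Hoeffding's inequality gives, with probability at least $1-\delta/2$,

$$\sum_l(P-P_N)[A^lF_0]\le2M\sqrt{\frac{\log(2/\delta)}{2N}}\le M\theta+\frac{M\log(2/\delta)}{2\theta N}.\tag{12}$$

**Step 3: the end of the chain.** Let $j_*$ be the largest $j\in[J]$ with $\theta\gamma\le\varepsilon_j$, or $0$ if there is none. It depends on $(l,x)$, but not on the draw of the codes. We have

$$F_{j_*}=F_0+\sum_{j=1}^J\Delta_j,\qquad\varepsilon_{j_*}<2\theta\gamma.$$

The inequality follows from maximality when $j_*<J$, and from $\varepsilon_J<2\theta$ otherwise. Thus $4\varepsilon_{j_*}\gamma\le8\theta\gamma^2$, and by monotonicity

$$\min\{\ell(t),\ell(t+8\theta\gamma^2)\}-(e_{j_*}\wedge2)\le F_{j_*}\le\ell(t)+o(4\varepsilon_{j_*})+(e_{j_*}\wedge2).\tag{13}$$

By (9), $\mathbb E(e_{j_*}\wedge2)\le2(\theta\xi^2\wedge1)$. On $\{j_*=j\}$ we have $1<2\theta\gamma/\varepsilon_j$, so

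$$\sum_lP_N[A^lo(4\varepsilon_{j_*})]\le\sum_{j=0}^J\frac{2\theta}{\varepsilon_j}\sum_lP_N[A^l\gamma\,o(4\varepsilon_j)]\le8(J+1)\theta\Gamma.$$

Add (12) to the sum of (11) over $j$. Using the left side of (13) under $P$ and its right side under $P_N$ finishes the proof. □

### A.2 Construction of the codes

*Proof of Lemma 2.* By rescaling $W$ we may assume that $C=1$, so $\lambda=B\sqrt L$. We treat case (ii) first.

**Factorization.** The singular value decomposition gives $W=UV^\top$ with

$$UU^\top=\frac\lambda L(WW^\top)^{1/2},\qquad VV^\top=\frac L\lambda(W^\top W)^{1/2}.$$

Thus $\|U\|_F^2\le B^2$, and the rows $v_l$ of $V$ satisfy $\|v_l\|^2\le n_l:=n_l(W)$. After appending a zero column to $U$ and a suitable column to $V$, we have $\|v_l\|^2=n_l$.

Let $\Sigma=\mathbb EXX^\top$ and $k=D\wedge\lceil B\rceil$, and let $\Pi$ be the projection on $k$ leading eigenvectors of $\Sigma$. Since $\operatorname{Tr}\Sigma\le1$,

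$$\|(I-\Pi)\Sigma(I-\Pi)\|_{op}\le1/B.\tag{14}$$

With $\bar U=(I-\Pi)U$, we have $\langle W^l,x\rangle=\langle\Pi W^l,x\rangle+\langle v_l,\bar U^\top x\rangle$.

**Shared message.** Fix $\varepsilon\in[\theta,1/2]$, and put $q=\lceil B/\varepsilon^2\rceil$ and $\beta^2=\varepsilon^2\nu^2/(16\Lambda)$. With independent standard Gaussian vectors $g_i,\zeta_i$ of the appropriate dimensions, let

$$\omega_i=\bar Ug_i+\beta\sqrt i\,\zeta_i\in\mathbb R^D,\qquad i\in[2Lq].$$

Take $\mu_0=\bigotimes_i\mathcal N(0,i\beta^2I_D)$. By convexity of the divergence, and since $q\le2BN$,

$$\operatorname{kl}(\mathrm{law}(\omega)\|\mu_0)\le\sum_{i\le2Lq}\frac{\mathbb E\|\bar Ug_i\|^2}{2i\beta^2}\lesssim\frac{B^2\Lambda^2}{\nu^2\varepsilon^2}.$$

**Label messages.** The message $z_l$ has four parts:

1. the integer $n_l\in[2L]$;
2. the signs $y_{li}=\operatorname{sign}\langle g_i,v_l\rangle$ for $i\le qn_l$;
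3. a point $w_l$ within $\varepsilon$ of $\Pi W^l$, taken from a fixed net of size at most $(1+2\lambda/\varepsilon)^k$ of the ball of radius $\lambda$ in the range of $\Pi$;
4. the offsets, rounded down to multiples $b'_{l,\rho}$ of $\varepsilon$, for the at most $\Lambda$ values $\rho$ taken by $r$ on $S$.

Under $\mu_1$, the integer $n$ has probability proportional to $2^{-n}$, and the other parts are uniform given $n$. Hence

$$\sum_l\log\frac1{\mu_1(z_l)}\le2L(1+q)+Lk\log\Big(1+\frac{2\lambda}\varepsilon\Big)+L\Lambda\log\Big(1+\frac2\varepsilon\Big)\lesssim\frac{LB\Lambda}{\varepsilon^2}.$$

This proves (c). Property (a) holds because $z_l$ contains $n_l$.

**Decoding.** Set

$$a_l(x)=\langle w_l,x\rangle+\frac{\sqrt{\pi n_l/2}}{qn_l}\sum_{i\le qn_l}y_{li}\langle\omega_i,x\rangle,\qquad T=\mathbb 1_S(x)\big[(\tau(a_l(x))+b'_{l,r(x)})\wedge1\big].$$

There is no error outside $S$. Fix $x\in S$, put $u=\bar U^\top x$, and write $a_l(x)-\langle W^l,x\rangle=R_1+R_2+R_3$, where

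$$\begin{aligned}R_1&=\langle w_l-\Pi W^l,x\rangle,\\R_2&=\frac{\sqrt{\pi n_l/2}}{qn_l}\sum_{i\le qn_l}y_{li}\langle g_i,u\rangle-\langle v_l,u\rangle,\\R_3&=\frac{\beta\sqrt{\pi n_l/2}}{qn_l}\sum_{i\le qn_l}\sqrt i\,y_{li}\langle\zeta_i,x\rangle.\end{aligned}$$

First, $|R_1|\le\varepsilon r$. Next, $\mathbb E[y_{li}g_i]=\sqrt{2/\pi}\,v_l/\|v_l\|$, so $R_2$ is centered and

$$\mathbb ER_2^2\le\frac{\pi\|u\|^2}{2q}\le\frac{2\varepsilon^2\|u\|^2}B.$$

Finally, $2R_3$ is a centered Gaussian variable with variance $s^2\le8n_l\beta^2r^2\le\varepsilon^2\gamma^2/(2\Lambda)$. Its density satisfies $\varphi(a+v)\le e^{-a^2/(2s^2)}\varphi(v)$ for $a,v\ge0$ (the case $s=0$ is trivial). As $\gamma^2\le2Lr^2$, this gives

$$\mathbb E(2|R_3|-\varepsilon\gamma)_+^2\le s^2e^{-\varepsilon^2\gamma^2/(2s^2)}\le\frac{\varepsilon^2\gamma^2e^{-\Lambda}}{2\Lambda}\le\varepsilon^2r^2.$$

Since $\tau$ is $2$-Lipschitz,

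$$(|T-t|-\varepsilon\gamma)_+\le3\varepsilon r+2|R_2|+(2|R_3|-\varepsilon\gamma)_+.$$

By Minkowski's inequality, (b) holds with

$$\xi_W(x)^2=\big(32r(x)^2+16\|\bar U^\top x\|^2/B\big)\mathbb 1_S(x).$$

In case (i), take $k=D$, omit $\omega$ and the signs, and put $a_l(x)=\langle w_l,x\rangle$. The same estimates apply with $\bar U=0$ and $R_2=R_3=0$, and give $H_1\lesssim LD\Lambda$.

**Proof of (4).** Let $R=(P_N-P)[XX^\top\mathbb 1_S]$. In case (ii),

$$\mathbb E\|R\|_F^2\le\frac{P[\|X\|^4\mathbb 1_S]}N\le\frac1{\theta N}\le\frac1{B^2}.$$

By (14) and $\|\bar U\|_F^2\le B^2$,

$$\sup_WP\xi_W^2\le176,\qquad\sup_WP_N\xi_W^2\le32P_Nr^2+16+16B\|R\|_F.$$

In case (i) the last two terms are absent. In both cases, $\mathbb E\sup_WP_N[\theta\xi_W^2\wedge1]\lesssim\theta$. Changing one observation changes this supremum by at most $1/N$, so McDiarmid's inequality gives the bound on $\Psi$. To conclude, note that $\theta r^2\mathbb 1_S\le\theta\xi_W^2\wedge1$. □

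### A.3 Linear prediction approach

*Proof of Proposition 2.* We use the contraction lemma of Meir and Zhang [2003]. If $|\phi_i(w)-\phi_i(w')|\le|\chi_i(w)-\chi_i(w')|$ for all $i,w,w'$, then for any function $c$ and independent uniform signs $\sigma_i$,

$$\mathbb E\sup_w\Big\{c(w)+\sum_i\sigma_i\phi_i(w)\Big\}\le\mathbb E\sup_w\Big\{c(w)+\sum_i\sigma_i\chi_i(w)\Big\}.$$

The excess risk is at most

$$\Phi=\sup_{W\in\mathcal W}(\mathcal R-\hat{\mathcal R}_N)(W)-(\mathcal R-\hat{\mathcal R}_N)(W^*).$$

Put $a_{il}=p_{Y_i^l}$, so that $\sum_la_{il}^2\le K+4K^2/L\le2K$. Symmetrize with one sign per observation, and use $\sum_l\|W^l\|^2\le\lambda^2$. For every $s>0$,

$$\begin{aligned}\frac N2\mathbb E\Phi&\le s\lambda^2+\sum_l\mathbb E\sup_w\Big\{\sum_i\sigma_ia_{il}\mathcal L_{Y_i^l}(\langle w,X_i\rangle)-s\|w\|^2\Big\}\\&\le s\lambda^2+\frac{C^2}{4s}\sum_l\mathbb E\Big\|\sum_i\sigma_ia_{il}X_i\Big\|^2\le s\lambda^2+\frac{C^2KN}{2s}.\end{aligned}$$

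Optimizing over $s$ gives $\mathbb E\Phi\le2C\lambda\sqrt{2K/N}$. The variable $\Phi$ has differences bounded by $6K/N$, so McDiarmid's inequality gives (1). □

*Proof of Theorem 2.* We must bound the excess risk by a multiple of $K\Lambda\theta$. This is trivial if $\theta>1/2$, so assume otherwise. We have $\theta\ge N^{-1/2}$ and $J\le\Lambda$.

Apply Lemma 2 with $\nu=1$, using case (i) if $d=D$ and case (ii) otherwise. In the latter case $N\theta^2\ge B^2$. In both cases,

$$H_0+H_1/K+\Lambda+\log(1/\delta)\lesssim N\theta^2.\tag{15}$$

For a given $\ell$ and a given $A$ vanishing outside $S$, with $M\ge K$, combine Theorem 1 with (4) and (15). With probability at least $1-\delta/3$, we obtain $P_N[r^2\mathbb 1_S]\lesssim1$ and, for all $(W,b)$,

$$\sum_lP\big[A^l\min\{\ell(t^l),\ell(t^l+8\theta(\gamma^l)^2)\}\big]-\sum_lP_N[A^l\ell(t^l)]\lesssim\Lambda\theta(M+\Gamma).\tag{16}$$

We use (16) twice, at $t=t_{\bar W,\bar b}$. Write $n_l=n_l(\bar W)$ and $s^l=8\theta n_lr^2$.

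**Active labels.** Take $A^l=Y^l\mathbb 1_S$, $M=K$ and $\ell=\ell_1$. For $a>0$, replace $\bar b_{l,\rho}$ by $(\bar b_{l,\rho}+a)\wedge2$. This changes $\ell_j(t^l)$ into $\ell_j(t^l+a)$ on $\{r=\rho\}$, because $\tau\ge-1$ and $\ell_j$ is constant on $[1,\infty)$. The objective in (6) cannot decrease, and $\ell_0$ is $1$-Lipschitz. Hence

$$p_1P_N\big[Y^l\mathbb 1_{\{r=\rho\}}\big(\ell_1(t^l)-\ell_1(t^l+a)\big)\big]\le p_0\,a\,P_N[\mathbb 1_{\{r=\rho\}}].$$

On $\{r=\rho\}$, the function $\gamma^l$ equals the constant $\sqrt{n_l}\,\rho$. Summing over $l$ and $\rho$, we get

$$\Gamma\le\frac{p_0}{p_1}\sum_ln_l\,P_N[r^2\mathbb 1_S]\le8K\,P_N[r^2\mathbb 1_S]\lesssim K.$$

Since $\ell_1$ is non-negative and non-increasing, (16) gives

$$\sum_lP[Y^l\mathbb 1_S\ell_1(t^l+s^l)]-\sum_lP_N[Y^l\ell_1(t^l)]\lesssim K\Lambda\theta.\tag{17}$$

**Inactive labels.** Take $A^l=(1-Y^l)\mathbb 1_S$, $M=L$ and $\ell=\ell_0$. Then $\Gamma\le\sum_ln_lP_N[r^2\mathbb 1_S]\lesssim L$. Also $\ell_0(t^l)\le\ell_0(t^l+s^l)\le\ell_0(t^l)+s^l$ and $\sum_lPs^l\le80L\theta$. Therefore

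$$\sum_lP[(1-Y^l)\mathbb 1_S\ell_0(t^l+s^l)]-\sum_lP_N[(1-Y^l)\ell_0(t^l)]\lesssim L\Lambda\theta.\tag{18}$$

**Conclusion.** By Markov's inequality, $\mathbb P(X\notin S)\le5\theta$, so the complement of $S$ contributes at most $15K\theta$ to $\mathcal R(\hat f)$. By (5), applying $\psi$ costs at most $3K/N\le3K\theta$. Add (17) and (18) with weights $p_1$ and $p_0$. This shows that $\mathcal R(\hat f)$ exceeds the minimum in (6) by at most a multiple of $K\Lambda\theta$.

That minimum is at most the value at $(W^*,0)$, which is at most $\hat{\mathcal R}_N(W^*)$ by (5). Finally, Hoeffding's inequality gives $\hat{\mathcal R}_N(W^*)-\mathcal R(W^*)\lesssim K\theta$ with probability at least $1-\delta/3$. □

*Proof of Theorem 3.* Take

$$\nu^2=\frac K{\alpha L},\qquad\theta=\Lambda\sqrt{\frac{L(B+\alpha B^2)}{KN}}+\sqrt{\frac{\log(1/\delta)}N},$$

and assume again that $\theta\le1/2$. Then $N\theta^2\ge B^2$, and the codes of Lemma 2(ii) satisfy (15). So (16) applies. Use it at $(\hat W,0)$, with $\ell(t)=t_+\wedge1$ and the link $\tau=\mathcal L_j$. The minimum in (16) is then $\mathcal L_j(\langle\hat W^l,x\rangle)$.

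For $j=1$, $A^l=Y^l\mathbb 1_S$ and $M=K$, the hypothesis and the bound $r^2\le4(1\vee\|x\|^2)$ give

$$\Gamma\le\sum_l\big(1+\nu^2n_l(\hat W)\big)P_N[Y^lr^2\mathbb 1_S]\le KP_N[r^2\mathbb 1_S]+8\nu^2\alpha L\lesssim K.$$

For $j=0$, $A^l=(1-Y^l)\mathbb 1_S$ and $M=L$, we have $\Gamma\lesssim L$ as before. Adding the contribution of the complement of $S$ yields $\mathcal R(\hat W)-\hat{\mathcal R}_N(\hat W)\lesssim K\Lambda\theta$. Conclude with $\hat{\mathcal R}_N(\hat W)\le\hat{\mathcal R}_N(W^*)$ and Hoeffding's inequality. □

### A.4 Lower bounds

We use Assouad's method. If two laws have $\chi^2$ divergence at most $1/(2N)$, their $N$-fold products have $\operatorname{kl}\le1/2$. By Pinsker's inequality, the products are then at total variation distance at most $1/2$. Below, $\mathbf e_j$ denotes the $j$-th basis vector of $\mathbb R^D$.

*Proof of Theorem 4(i).* Let $m=\lfloor L/(4K)\rfloor$, so that $1/4\le mp_0\le1/2$. Choose $m$ disjoint blocks of $K$ labels. Put

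$$k=\begin{cases}1,&B<1,\\\lfloor D\wedge(B\vee B^2K/L)\rfloor,&B\ge1,\end{cases}\qquad\eta=\frac18\Big(1\wedge\sqrt{\frac{kL}{KN}}\Big).$$

Then $h^2k(k\wedge m)\le B^2$ and $h^2k\ge d/4$.

For $\sigma\in\{\pm1\}^{k\times m}$, let $X$ be uniform on $\{\mathbf e_1,\dots,\mathbf e_k\}$. Given $X=\mathbf e_j$, let $Y$ be the indicator of block $i$ with probability $p_0(1+\eta\sigma_{ji})$. With the remaining probability, which is at least $1/4$, let $Y=0$.

Suppose that a label is active with conditional probability $q$, and that the prediction $a$ has $\mathcal L_0(a)=u\in[0,h]$. The conditional risk of this label is $p_1q-(q-p_0)u$. Define $W_\sigma$ to have entry $h/C$ at $(j,l)$ when $l$ lies in a block $i$ with $\sigma_{ji}=1$, and zero elsewhere. Then $W_\sigma$ minimizes the risk over all predictors. Its rank is at most $k\wedge m$, so

$$\|W_\sigma\|_*\le\sqrt{k\wedge m}\;h\sqrt{kL}/C\le\lambda.$$

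For $l$ in block $i$, the pair $(j,l)$ contributes $p_0\eta(h-u)/k$ to the excess risk if $\sigma_{ji}=1$, and $p_0\eta u/k$ otherwise. Labels outside the blocks contribute a non-negative amount.

Two laws that differ in one sign have

$$\chi^2\le\frac{(2p_0\eta)^2}k\Big(\frac2{p_0}+4\Big)\le\frac{16p_0\eta^2}k\le\frac1{2N}.$$

Flipping $\sigma_{ji}$ therefore changes $\mathbb Eu$ by at most $h/2$. On average over uniform $\sigma$, each of the $kmK$ pairs contributes at least $p_0\eta h/(4k)$. The average excess risk is thus at least

$$\frac{mKp_0\eta h}4\ge\frac{Kh}{128}\Big(1\wedge\sqrt{\frac{kL}{KN}}\Big).\tag{19}$$

If $B\ge1$, use $h=1$ and $k\ge d/4$. If $B<1$, use $k=1$, $h^2=d$ and $N\ge L/K$. □

*Proof of Theorem 4(ii).* Let $k=\lfloor B^2L/K\rfloor$ and $\eta=(1\wedge\sqrt{k/N})/4$. Let the first $K$ labels always be active and the others never. For $\sigma\in\{\pm1\}^k$, set

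$$\mathbb P(X=\pm\mathbf e_j)=\frac{1\pm\eta\sigma_j}{2k}.$$

The matrix with entries $\sigma_j/C$ for $j\le k$ and $l\le K$, and zero elsewhere, has nuclear norm $\sqrt{kK}/C\le\lambda$. It incurs no loss on the inactive labels. Let $z_{jl}$ be the projection of $C\tilde W_{jl}$ on $[-1,1]$. Comparison with this matrix gives

$$\mathcal R(\tilde W)-\mathcal R(W^*)\ge\frac{p_1}{2k}\sum_{j\le k,\ l\le K}\big(1+\eta-|z_{jl}|-\eta\sigma_jz_{jl}\big)\ge\frac\eta{4k}\sum_{j\le k,\ l\le K}(1-\sigma_jz_{jl}).$$

Laws that differ in one sign have $\chi^2\le8\eta^2/k\le1/(2N)$. So the average of $\mathbb E[\sigma_jz_{jl}]$ over $\sigma$ is at most $1/2$, and the average excess risk is at least $K\eta/8$. The claim follows from $k\ge B^2L/(2K)$. □

*Proof of Proposition 1.* Use the construction of Theorem 4(i) with $C=B=D=1$, $L=K^2$ and $N\ge K\ge4$. Then $k=h=1$. Let $\mathcal F=\{W_\sigma\}$. This class contains an optimal predictor for each distribution in the construction. It has $2^m$ elements with $m\le K/4$, and they take values in $\{0,1\}^L$ on the support of $X$.

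The maximal inequality for finitely many Rademacher sums gives

$$\mathfrak R_1(\mathcal F)\le\sqrt{\frac{2K\log(2^{m+1})}N},\qquad\mathfrak R_0(\mathcal F)\le\sqrt{\frac{2L\log(2^{m+1})}N}.$$

Hence $p_0\mathfrak R_0+p_1\mathfrak R_1\lesssim K/\sqrt N$. If (3) held with any universal constants, integrating over $\delta$ would bound the expected excess risk by a multiple of $K/\sqrt N$ for every $\sigma$. By (19), it is at least $K^{3/2}/(128\sqrt N)$ for some $\sigma$. This is a contradiction for large $K$. □
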